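\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ws}{\widehat{\mathbb W}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\bd}{\mathbf d}
\newcommand{\tX}{\mathtt X}
\newcommand{\jp}{\mathsf p}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\av}{av}

\title{A Sharp Truncation Threshold for Linear-Quadratic\\ Stochastic Control with Brownian Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse the signature scheme of Aqsha, Bank and S\'anchez-Betancourt for multi-dimensional linear-quadratic (LQ) control with Brownian noise, constant state coefficients, a controlled drift, and convex costs that are polynomial in time. The scheme truncates the control at level $M$ and the state at level $L$. It is known to converge when first $L$ and then $M$ tends to infinity. We prove an error bound for all $L\ge M$ and find the threshold for joint convergence. Let $D$ be the dimension of the noise and let $\kappa>4$ solve $\kappa^3(\kappa-4)=D$. If the lower limit of $(L-M)\log M/M$ exceeds $2\log\kappa$, then values and controls converge geometrically for every problem in the class, the controls strongly in mean square. If the upper limit is below $2\log\kappa$, then the computed values tend to $-\infty$ for a scalar problem with linear terminal cost. For additive noise the threshold is $\log\kappa$. Examples show that both exponential rates in our bound are optimal over the class, and that a bounded gap $L-M$ can also fail for purely quadratic costs.
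\end{abstract}

\section{Introduction}

Linear-quadratic problems are the usual test for numerical methods in stochastic control, because a Riccati equation describes their solution completely \cite{YZ}. A method intended for path-dependent problems, where no such description is available, should first be understood on this class. One such method restricts the controller to linear functionals of the signature of the noise, that is, to linear combinations of its iterated integrals \cite{KLP,BBHRN}.

Aqsha, Bank and S\'anchez-Betancourt \cite{ABS} turned this idea into a deterministic scheme for Brownian LQ problems with constant state coefficients, a controlled drift, and convex costs that are polynomial in time. They use controls of signature level at most $M$, expand the state in the signature, and discard its levels above $L$. This leaves a finite-dimensional quadratic programme, with value $V^{L,M}$ and minimiser $u^{L,M}$. If $V$ and $u^*$ are the true value and the optimal control, their main theorem states that
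\begin{equation}\label{eq:old}
\lim_{M\to\infty}\lim_{L\to\infty}V^{L,M}=V,\qquad
\lim_{M\to\infty}\lim_{L\to\infty}u^{L,M}=u^*\quad\text{weakly in }\mathbb L^2(\mathrm d\mathbb P\otimes\mathrm dt).
\end{equation}
In their experiments the performance deteriorates once $M$ exceeds about $L-1$, and they advise taking $L$ well above $M$. The iterated limit does not say how large $L$ has to be, or how small the error then is.

In this paper we address both questions for the same scheme and the same class of problems. Let $D$ be the dimension of the noise, and define $\kappa$ by
\begin{equation}\label{eq:kappa}
\kappa^3(\kappa-4)=D,\qquad \kappa>4.
\end{equation}
Put $\nu=1$ if the noise is additive and $\nu=2$ otherwise. Theorem~\ref{thm:main} shows that, for all $L\ge M\ge1$,
\begin{equation}\label{eq:intro}
|V^{L,M}-V|+\|u^{L,M}-u^*\|^2\le C\rho^{-2M}+e^{C\sqrt M}\kappa^{2M}\Big(\frac CM\Big)^{2(L-M)/\nu}.
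\end{equation}
Here $\rho>1$ is any number below a constant $\rho_*>1$ that measures how far the Riccati feedback extends into the complex plane. The second term becomes small when $L-M$ passes
\[
\nu\log\kappa\cdot\frac{M}{\log M},
\]
and below this gap the scheme can diverge. For $D=1$ we have $\kappa\approx4.015$ and $2\log\kappa\approx2.78$.

The threshold arises because a control of unit norm can have exponentially large signature coefficients. For instance, the normalised Legendre polynomial of degree $M$ on $[0,1]$ has a leading coefficient of order $4^M$. Truncating the state destroys the cancellation between these coefficients, and the optimiser exploits the resulting error. Each further level of the state reduces this error by a factor of order $M^{-1/\nu}$. For random controls, the It\^o--Stratonovich correction raises the base $4$ to $\kappa$. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
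\item We prove \eqref{eq:intro}. Above the threshold, it replaces \eqref{eq:old} by a joint limit with strong convergence and a geometric rate.
\item For every $D$ and both values of $\nu$, we give a problem with linear terminal cost that attains the exponential rate of the second term in \eqref{eq:intro}. Below the threshold its computed values tend to $-\infty$, and the true costs of its computed controls tend to $+\infty$.
\item We show by an example that $\rho_*$ cannot be replaced by a larger number.
\item For scalar problems with multiplicative noise, we show under two non-degeneracy conditions that no bounded gap $L-M\ge0$ gives the correct limit. This covers the choice $L=M+1$ for the Brownian benchmark of \cite{ABS} with unit horizon.
\end{enumerate}
The threshold is sharp for the class as a whole, and a particular problem may need a smaller gap. We do not decide the critical case $(L-M)\log M/M\to\nu\log\kappa$, and we do not treat non-Brownian drivers.

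\paragraph{Related literature.}
The proof of \eqref{eq:old} combines the expansions of \cite{AGH} with the density theorem of \cite{CP}. A more general density theorem is proved in \cite{CFLLOT}, and a feedback approach to signature control is developed in \cite{AAS}. Three recent quantitative works are close to ours.

Kratsios, Liu, Livieri and Schmocker \cite{KLLS} optimise over nested spaces of path features. Under strong convexity they obtain strong convergence and compare the excess cost with the squared projection error. Their comparison uses the exact control-to-state map, which corresponds to $L=\infty$. Abi Jaber, Bastide, P\'echeul and Rey \cite{ABPR} prove sharp factorial rates for truncating a signature series whose coefficients obey a fixed growth bound. In our problem the optimiser chooses the coefficients, and their size changes with $M$. Horvath, Su, Su, Wang and Zhang \cite{HSSWZ} relate signature approximation to polynomial approximation of chaos kernels (see also \cite{CFLLOT}). They obtain algebraic rates for smooth functionals of diffusions and geometric rates for analytic ones.

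Our bound for the first term in \eqref{eq:intro} follows this chaos viewpoint. The main novelty is the second term together with its matching lower bound. The classical tools that we borrow are credited where they are used.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:problem} describes the scheme and proves the error bound. Section~\ref{sec:examples} contains the examples and the lower bounds.

\section{Notation for signatures and polynomials}\label{sec:notation}

Let $W$ be a standard Brownian motion in $\R^D$, $D\ge1$, with its augmented filtration $(\mathcal F_t)$. We work on $[0,1]$. This loses no generality: Brownian scaling multiplies each signature coordinate by a constant, so it preserves both truncations. We write
\[
\|\xi\|_2^2=\E|\xi|^2,\qquad \|u\|^2=\E\int_0^1|u_t|^2\dd t,\qquad \|Z\|_*=\sup_{t\le1}\|Z_t\|_2 .
\]
The positive constants $c,C$ may change from line to line. They depend only on the data of the problem and on parameters declared to be fixed, and never on $L$ or $M$.

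\subsection{Words and chaos kernels}

Words are formed from the letters $0,1,\dots,D$, where $0$ stands for time. The length of $w$ is $|w|$, and $w'$ is $w$ without its last letter. The time-augmented Stratonovich signature is given by $\Ws^\emptyset=1$, $\Ws^{w0}_t=\int_0^t\Ws^w_s\dd s$ and, for $d\ge1$,
\begin{equation}\label{eq:sig}
\Ws^{wd}_t=\int_0^t\Ws^w_s\circ\mathrm dW^d_s=\int_0^t\Ws^w_s\dd W^d_s+\tfrac12\mathbf 1_{\{w=w'd\}}\int_0^t\Ws^{w'}_s\dd s .
\end{equation}
Induction and It\^o's isometry give
\begin{equation}\label{eq:decay}
\E|\Ws^w_t|^2\le4^{|w|}\,t^l/l!,\qquad l=\lceil|w|/2\rceil .
\end{equation}
Let $\cS_M$ be the real span of the processes $\Ws^w$ with $|w|\le M$. The \emph{gaps} of $0<s_1<\dots<s_n<t$ are the numbers $x_k=s_{k+1}-s_k$, $0\le k\le n$, where $s_0=0$ and $s_{n+1}=t$. For a polynomial $f$ on $\R^{n+1}$, let $\|f\|$ be its $\mathbb L^2$-norm on the simplex $\{x\in\R_+^{n+1}:\sum_kx_k\le1\}$.

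The next lemma is known; see \cite{HSSWZ,CFLLOT} and, for the independence, \cite{ABS}. We include its short proof.

\begin{lemma}\label{lem:chaos}
The processes $\Ws^w$ are linearly independent. The space $\cS_M$ consists of the processes
\begin{equation}\label{eq:chaos}
u_t=\sum_{n=0}^M\ \sum_{\bd\in\{1,\dots,D\}^n}\int_{0<s_1<\dots<s_n<t}f_\bd(x_0,\dots,x_n)\dd W^{d_1}_{s_1}\cdots\mathrm dW^{d_n}_{s_n},
\end{equation}
where each $f_\bd$ is a polynomial of degree at most $M-n$ in the gaps. Moreover, $\|u\|^2=\sum_{n,\bd}\|f_\bd\|^2$.
\end{lemma}

\begin{proof}
The iterated It\^o integrals $I^w$ satisfy
\begin{equation}\label{eq:ito}
I^{w0}_t=\int_0^tI^w_s\dd s,\qquad I^{wd}_t=\int_0^tI^w_s\circ\mathrm dW^d_s-\tfrac12\mathbf 1_{\{w=w'd\}}\int_0^tI^{w'}_s\dd s .
\end{equation}
By induction $I^w-\Ws^w$ is a combination of shorter words, so the $I^w$ with $|w|\le M$ span $\cS_M$. For $w=0^{k_0}d_10^{k_1}\cdots d_n0^{k_n}$, the process $I^w$ is the term of \eqref{eq:chaos} with kernel $\prod_jx_j^{k_j}/k_j!$. It\^o's isometry now gives the norm identity and the independence.
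\end{proof}

\subsection{Classical polynomials}

For integers $k,l\ge0$, let $\jp^{k,l}_j$, $j\ge0$, be the orthonormal Jacobi polynomials for the weight $(1-x)^kx^l$ on $[0,1]$, with positive leading coefficients. Their zeros lie in $(0,1)$. By \cite[Chapter IV]{Sz},
\begin{equation}\label{eq:jacobi}
\begin{aligned}
\jp^{k,l}_j(1)^2&=(2j+k+l+1)\frac{(j+k)!\,(j+k+l)!}{j!\,k!^2\,(j+l)!},\\
\jp^{0,l}_i(x)&=\sqrt{2i+l+1}\binom{2i+l}{i}x^i+\text{lower powers}.
\end{aligned}
\end{equation}

For $\rho>1$, the Bernstein ellipse of $[0,1]$ is
\[
\mathcal E_\rho=\{\zeta\in\mathbb C:|\zeta|+|1-\zeta|<(\rho+\rho^{-1})/2\}.
\]
Let $T_k$ be the Chebyshev polynomials. If $f$ is holomorphic and bounded on $\mathcal E_\rho$, then \cite[Theorem 8.1]{Tr}
\begin{equation}\label{eq:cheb}
f(s)=\sum_{k\ge0}\hat f_k\,T_k(2s-1)\ \text{ on }[0,1],\qquad|\hat f_k|\le2\rho^{-k}\sup_{\mathcal E_\rho}|f| .
\end{equation}

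\section{Problem formulation and error analysis}\label{sec:problem}

We first recall the control problem and the scheme. We then estimate how large the individual levels of a signature control can be, and transfer these estimates to the state. The main theorem follows at the end of the section.

\subsection{The control problem and its truncation}

Let $\cA$ be the space of progressively measurable $\R^K$-valued processes with $\|u\|<\infty$. The state in $\R^N$ starts from a deterministic $X_0$ and solves
\begin{equation}\label{eq:sde}
\mathrm dX^u_t=(b_0+b_1u_t+b_2X^u_t)\dd t+\sum_{d=1}^D(\sigma_0^d+\sigma_2^dX^u_t)\circ\mathrm dW^d_t ,
\end{equation}
with constant vectors $b_0,\sigma_0^d$ and constant matrices $b_1,b_2,\sigma_2^d$. We set $\nu=1$ if all $\sigma_2^d$ vanish, and $\nu=2$ otherwise. The cost is
\[
J(u)=\E\Big[\int_0^1\Big((X^u_t)^\top AX^u_t+u_t^\top Bu_t+2\alpha^\top X^u_t+2\beta^\top u_t\Big)\dd t+(X^u_1)^\top EX^u_1+2G^\top X^u_1\Big].
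\]
Here $A,B,\alpha,\beta$ are polynomials in $t$, and $A,B,E$ are symmetric with $A(t)\ge0$, $B(t)>0$ on $[0,1]$ and $E\ge0$. These are the assumptions of \cite{ABS}, and they hold throughout. Let $V=\inf_\cA J$.

Put $\cA_M=(\cS_M)^K$. For $u=\sum_w\mathtt u^w\Ws^w\in\cA_M$, the state tensor of \cite{ABS} is determined by
\begin{equation}\label{eq:tensor}
\tX^\emptyset=X_0,\qquad\tX^{w0}=b_0\mathbf 1_{\{w=\emptyset\}}+b_1\mathtt u^w+b_2\tX^w,\qquad\tX^{wd}=\sigma_0^d\mathbf 1_{\{w=\emptyset\}}+\sigma_2^d\tX^w .
\end{equation}
The truncated state is $X^{u,L}=\sum_{|w|\le L}\tX^w\Ws^w$. The truncated cost $J^L(u)$ is $J(u)$ with $X^{u,L}$ in place of $X^u$. By the shuffle identity, this is the quantity written $\langle\mathtt J^L(\mathtt u),\E[\Ws_1]\rangle$ in \cite{ABS}. It is a strictly convex quadratic function on the finite-dimensional space $\cA_M$. We denote its minimiser by $u^{L,M}$ and its minimum by $V^{L,M}$.

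The analysis uses the classical solution of the problem. Put $\bar b_k=b_k+\frac12\sum_d\sigma_2^d\sigma_k^d$ for $k=0,2$, and consider
\begin{align*}
-\dot P&=A+P\bar b_2+\bar b_2^\top P+\textstyle\sum_d(\sigma_2^d)^\top P\sigma_2^d-Pb_1B^{-1}b_1^\top P,&P(1)&=E,\\
-\dot\varphi&=\alpha+P\bar b_0+\bar b_2^\top\varphi+\textstyle\sum_d(\sigma_2^d)^\top P\sigma_0^d-Pb_1B^{-1}(b_1^\top\varphi+\beta),&\varphi(1)&=G.
\end{align*}
The Riccati equation has a unique solution on $[0,1]$ \cite[Chapter 6, Theorem 7.2]{YZ}, and the second equation is linear. Completing the square shows that the unique optimal pair $(u^*,X^*)$ satisfies
\[
u^*=-B^{-1}\big(b_1^\top(PX^*+\varphi)+\beta\big).
\]
Define
\[
\rho_*=\sup\{\rho>1:P\text{ and }B^{-1}\text{ extend holomorphically to }\mathcal E_\rho\}.
\]
The Riccati equation has analytic coefficients, so $\rho_*\in(1,\infty]$.

With $\bar X=(X^*,1)\in\R^{N+1}$, we can write
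\begin{equation}\label{eq:closed}
u^*_t=\Theta(t)\bar X_t,\qquad\mathrm d\bar X_t=H(t)\bar X_t\dd t+\sum_d\Sigma_d\bar X_t\dd W^d_t ,
\end{equation}
where $\Theta,H$ are deterministic and the $\Sigma_d$ are constant. Let $\dot\Psi=H\Psi$ with $\Psi(0)=\mathrm{Id}$, and put $\tilde\Sigma_d=\Psi^{-1}\Sigma_d\Psi$. Picard iteration for $\Psi^{-1}\bar X$ gives
\begin{equation}\label{eq:optchaos}
\bar X_t=\Psi(t)\sum_{n\ge0}\sum_\bd\int_{0<s_1<\dots<s_n<t}\tilde\Sigma_{d_n}(s_n)\cdots\tilde\Sigma_{d_1}(s_1)\bar X_0\dd W^{d_1}_{s_1}\cdots\mathrm dW^{d_n}_{s_n}.
\end{equation}
The functions $\varphi$, $\Psi$ and $\Psi^{-1}$ solve linear equations, and ellipses are simply connected. Hence $\Theta\Psi$ and the $\tilde\Sigma_d$ are holomorphic on $\mathcal E_\rho$ for every $\rho<\rho_*$.

Call a real random variable \emph{$\Gamma$-regular} if, in its expansion into iterated It\^o integrals, every kernel of order $r$ is bounded by $\Gamma^{r+1}$. By \eqref{eq:optchaos}, there is one $\Gamma$ such that all components of all $\bar X_t$, $t\le1$, are $\Gamma$-regular.

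\subsection{Dilation of signature controls}

For $z\in\mathbb C$, define the dilation of $u=\sum_w\mathtt u^w\Ws^w$ by
\[
\delta_zu=\sum_wz^{|w|}\mathtt u^w\Ws^w .
\]
Its Taylor coefficients in $z$ are the levels of $u$. We first express it through the kernels in \eqref{eq:chaos}.

A \emph{pattern} $\pi$ of order $n$ is a division of $\{1,\dots,n\}$ into blocks of consecutive integers, each of size one or two. We always write $p$ for the number of pairs, $r$ for the number of singletons, and $q=p+r$. Thus $n=p+q$, and there are $\binom qr$ patterns with given $p$ and $r$. We write $\bd\sim\pi$ if $\bd$ is constant on each block. For a polynomial $f(x_0,\dots,x_n)$, set $x_k=0$ whenever $\{k,k+1\}$ is a block, and call the remaining variables $y_0,\dots,y_q$. The result is denoted by $f^\pi(y)$.

The following identity is a variant of the Hu--Meyer formula \cite{HM}.

\begin{lemma}\label{lem:dilation}
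If $u$ is given by \eqref{eq:chaos}, then
\begin{equation}\label{eq:dilation}
(\delta_zu)_t=\sum_\pi z^r\Big(\frac{z^2-z}2\Big)^p\sum_{\bd\sim\pi}\int_{0<s_1<\dots<s_q<t}f^\pi_\bd(zy)\dd U^1_{s_1}\cdots\mathrm dU^q_{s_q}.
\end{equation}
The first sum is over the patterns of order at most $M$, and $y$ is the vector of gaps. We have $U^k_s=s$ if the $k$-th block is a pair, and $U^k=W^{d_l}$ if it is the singleton $\{l\}$.
\end{lemma}

\begin{proof}
Put $I^w_z=\delta_zI^w$. Applying $\delta_z$ to \eqref{eq:ito} dilates each integrand and multiplies each integral by $z$. Converting back to It\^o form gives
\[
\mathrm dI^{w0}_z=zI^w_z\dd t,\qquad\mathrm dI^{wd}_z=zI^w_z\dd W^d+\tfrac12(z^2-z)\mathbf 1_{\{w=w'd\}}I^{w'}_z\dd t .
\]
Hence $I^w_z$ is a sum of It\^o integrals, one for each choice of disjoint pairs of equal adjacent Brownian letters in $w$. Each chosen pair is replaced by the letter $0$ and has weight $(z^2-z)/2$. Every other letter has weight $z$. For $w=0^{k_0}d_1\cdots d_n0^{k_n}$, the letters $d_j$ and $d_{j+1}$ are adjacent exactly when $k_j=0$. This proves \eqref{eq:dilation} for the kernel $\prod_jx_j^{k_j}/k_j!$, and linearity gives the general case.
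\end{proof}

The constant $\kappa$ enters through the numbers
\[
\Upsilon(n,i,j)=D^{n/2}\binom{n+j}{j}\binom{n+2i+2j}{i}^2,\qquad n,i,j\ge0 .
\]

\begin{lemma}\label{lem:kappa}
We have $\Upsilon(n,i,j)\le\kappa^{2(n+i+j)}$. For every large $M$ there are $n,i,j$ with $n+i+j=M$, with $n\ge2$ even, and with $\Upsilon(n,i,j)\ge cM^{-3/2}\kappa^{2M}$.
\end{lemma}

\begin{proof}
Let $x\in(0,1)$ satisfy $(1+x)^2/x=\kappa$. Then $(x^{-1}-x)^2=\kappa(\kappa-4)$, so \eqref{eq:kappa} is equivalent to
\[
\sqrt D\,x^2(1+x)^{-2}=1-x^2 .
\]
Write $\mathrm{Bin}(m,\theta;k)=\binom mk\theta^k(1-\theta)^{m-k}$. We have
\[
\binom{n+2i+2j}{i}=\kappa^{n+i+j}\,x^{n+j}(1+x)^{-n}\,\mathrm{Bin}\Big(n+2i+2j,\frac x{1+x};i\Big).
\]
The last two displays give
\[
\Upsilon(n,i,j)=\kappa^{2(n+i+j)}\,\mathrm{Bin}\Big(n+2i+2j,\frac x{1+x};i\Big)^2\,\mathrm{Bin}(n+j,x^2;j),
\]
and the upper bound follows.

Both binomial laws are evaluated at their means when $(1-x)i=x(n+2j)$ and $j=x^2(n+j)$. Together with $n+i+j=M$, these equations have a positive real solution proportional to $M$. Round it by bounded amounts, keeping the sum equal to $M$ and making $n$ even. By Stirling's formula, each binomial probability is then at least $cM^{-1/2}$.
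\end{proof}

Next we bound the restriction $f^\pi$ in terms of $f$. We use the classical orthogonal basis on a triangle \cite{DX}, as Warburton and Hesthaven \cite{WH} did for finite element trace inequalities. Here the codimension grows with the degree, and the argument is complex. Let $\av_\omega$ denote the uniform average over $\{\omega\in\R_+^{q+1}:\sum_k\omega_k=1\}$.

\begin{lemma}\label{lem:face}
Let $\pi$ be a pattern of order $n\le M$, and let $f$ be a real polynomial on $\R^{n+1}$ of degree at most $M-n$. For all $\zeta\in\mathbb C$,
\[
\av_\omega|f^\pi(\zeta\omega)|^2\le(2M+1)^3\,p!\,q!\,2^nD^{-n/2}\kappa^{2M}(1+|\zeta|)^{2(M-n)}\|f\|^2 .
\]
\end{lemma}

\begin{proof}
Suppose first that $p\ge1$. Write the $q+1$ retained variables as $a\omega$ and the $p$ others as $b\omega'$, where $\omega$ and $\omega'$ are non-negative with coordinate sum one. For fixed $\omega,\omega'$, the polynomial $f$ becomes a polynomial $F(a,b)$ of degree at most $M-n$. It satisfies $F(\zeta,0)=f^\pi(\zeta\omega)$, and
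\begin{equation}\label{eq:polar}
\|f\|^2=\frac1{q!\,(p-1)!}\av_{\omega,\omega'}\iint_{a,b\ge0,\ a+b\le1}F(a,b)^2a^qb^{p-1}\dd a\dd b .
\end{equation}
The substitution $(a,b)=(tx,t(1-x))$ turns the weight into $t^nx^q(1-x)^{p-1}\dd t\dd x$. Therefore
\begin{equation}\label{eq:basis}
F_{ij}(a,b)=(a+b)^j\,\jp_j^{p-1,q}\Big(\frac a{a+b}\Big)\,\jp_i^{0,n+2j}(a+b),\qquad i+j\le M-n,
\end{equation}
is an orthonormal basis of the polynomials of degree at most $M-n$.

Let $\lambda_{ij}$ be the leading coefficient of $\jp_i^{0,n+2j}$, and put $\mathsf c_j=\jp_j^{p-1,q}(1)^2(p-1)!/q!$. By \eqref{eq:jacobi},
\begin{equation}\label{eq:constants}
\begin{aligned}
\lambda_{ij}^2&=(n+2i+2j+1)\binom{n+2i+2j}{i}^2,\\
\mathsf c_j&=\frac{(2j+n)p}{(j+n)(j+p)}\,\frac{(j+p)!}{(j+q)!}\binom{n+j}j\binom np\le\frac{p!}{q!}\,2^n\binom{n+j}j .
\end{aligned}
\end{equation}
The location of the zeros gives $|\jp_i^{0,n+2j}(\zeta)|\le\lambda_{ij}(1+|\zeta|)^i$. Expand $F$ in the basis \eqref{eq:basis}, apply the Cauchy--Schwarz inequality at $(\zeta,0)$, and average. By \eqref{eq:polar},
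\begin{equation}\label{eq:christoffel}
\av_\omega|f^\pi(\zeta\omega)|^2\le q!^2\,\|f\|^2(1+|\zeta|)^{2(M-n)}\sum_{i+j\le M-n}\mathsf c_j\lambda_{ij}^2 .
\end{equation}

If $p=0$, expand $a\mapsto f(a\omega)$ in the polynomials $\jp_i^{0,n}$ instead. This gives \eqref{eq:christoffel} with $\mathsf c_0=1/n!$ and $\mathsf c_j=0$ for $j\ge1$, so the upper bound in \eqref{eq:constants} still holds. In both cases the sum has at most $(M+1)^2$ terms. By Lemma~\ref{lem:kappa}, each is at most $(2M+1)(p!/q!)\,2^nD^{-n/2}\kappa^{2M}$.
\end{proof}

We obtain a crude bound on the norm of $\delta_zu$, and a precise bound on its correlation with regular random variables.

\begin{proposition}\label{prop:dilation}
Fix $\Gamma>0$. For $u\in\cS_M$, $|z|=R\ge1$, $t\in[0,1]$ and $\Gamma$-regular $\xi$,
\begin{align}
\|(\delta_zu)_t\|_2&\le(CR)^M\|u\|,&&M\ge0,\label{eq:crude}\\
\big|\E[\xi\,(\delta_zu)_t]\big|&\le e^{C\sqrt M}\kappa^M(1+R)^Me^{-M(1-t)/4}\|u\|,&&M\ge1.\label{eq:precise}
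\end{align}
\end{proposition}

\begin{proof}
The case $M=0$ is trivial, so let $M\ge1$. For each pattern put
\[
m_\pi=R^r\Big|\frac{z^2-z}2\Big|^p\sum_{\bd\sim\pi}\big(\av_\omega|f^\pi_\bd(zt\omega)|^2\big)^{1/2}.
\]
The factor before the sum is at most $2^{-p}(1+R)^n$. There are $D^q$ indices $\bd\sim\pi$, so $\sum_{\bd\sim\pi}\|f_\bd\|\le D^{q/2}\|u\|$. With $\theta=(1+t)/2$, we have $t\le\theta$ and $1+Rt\le(1+R)\theta$. Lemma~\ref{lem:face} thus gives
\begin{equation}\label{eq:mpi}
m_\pi\le(2M+1)^{3/2}\sqrt{p!\,q!}\,(4D)^{r/4}\kappa^M(1+R)^M\theta^{M-n}\|u\| .
\end{equation}

The domain of integration in \eqref{eq:dilation} has volume $t^q/q!$, and the vector $y/t$ is uniformly distributed on it in the sense of $\av_\omega$. By the stochastic Fubini theorem, we may integrate the $p$ Lebesgue variables first. They range over a set of volume at most $1/p!$. By the Cauchy--Schwarz inequality and It\^o's isometry, the contribution of $\pi$ has norm at most $m_\pi/\sqrt{p!\,q!}$. There are at most $2^{M+1}$ patterns, and \eqref{eq:crude} follows.

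The contribution of $\pi$ lies in the $r$-th chaos. Its product with $\xi$ therefore has expectation at most $\Gamma^{r+1}m_\pi t^q/q!$ in modulus. Since $p\le M/2$ and $q\le M$,
\[
t^q\theta^{M-n}\le\theta^{M-p}\le e^{-M(1-t)/4},\qquad\binom qr\sqrt{\frac{p!}{q!}}=\frac1{r!}\sqrt{\frac{q!}{p!}}\le\frac{M^{r/2}}{r!}.
\]
Summing over $p$ and $r$ with \eqref{eq:mpi}, we obtain \eqref{eq:precise} with the prefactor
\[
\Gamma(2M+1)^{5/2}\exp\big(\Gamma(4D)^{1/4}\sqrt M\big)\le e^{C\sqrt M}.\qedhere
\]
\end{proof}

\subsection{Truncation error of the controlled state}

For $u\in\cA_M$, put $X^u(z)=\sum_wz^{|w|}\tX^w\Ws^w$. By \eqref{eq:tensor}, the coefficients $\tX^w$ grow at most exponentially in $|w|$. By \eqref{eq:decay}, the series therefore converges in $\|\cdot\|_*$ and is entire in $z$. Summing the recursion \eqref{eq:sig} against these coefficients shows that $X=X^u(z)$ starts from $X_0$ and solves
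\begin{equation}\label{eq:zsde}
\mathrm dX=\Big[z(b_0+b_1\delta_zu+b_2X)+\frac{z^2}2\sum_d\sigma_2^d(\sigma_0^d+\sigma_2^dX)\Big]\mathrm dt+z\sum_d(\sigma_0^d+\sigma_2^dX)\dd W^d .
\end{equation}
In particular $X^u(1)=X^u$, which is the representation proved in \cite{ABS}. Thus $X^u-X^{u,L}$ is the tail of a Taylor series. For an entire function $h(z)=\sum_mh_mz^m$ with values in a Banach space, Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\Big\|\sum_{m>L}h_m\Big\|\le R^{-L}\max_{|z|=R}\|h(z)\|,\qquad R\ge2 .
\end{equation}

The tail is negligible when the level of the control is a fixed fraction of $L$.

\begin{lemma}\label{lem:strong}
Fix $\vartheta\in(0,1)$ and $\rho>1$. For all $L\ge1$ and $v\in\cA_{\lfloor\vartheta L\rfloor}$,
\[
\|X^v-X^{v,L}\|_*\le C\rho^{-L}(1+\|v\|).
\]
\end{lemma}

\begin{proof}
Let $|z|=R\ge2$. Gronwall's lemma for \eqref{eq:zsde}, together with \eqref{eq:crude}, gives
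\[
\|X^v(z)\|_*\le e^{C_1R^2}(C_1R)^{\vartheta L}(1+\|v\|),
\]
with $C_1\ge1$ independent of $R$. Fix $R$ so large that $(C_1R)^\vartheta\le R/\rho$, and apply \eqref{eq:cauchy}.
\end{proof}

For a general control in $\cA_M$, we will only need one linear functional of the tail, namely
\[
\Lambda(Z)=\E\Big[\int_0^1(AX^*_t+\alpha)^\top Z_t\dd t+(EX^*_1+G)^\top Z_1\Big].
\]
Write $Y^u=X^u-X^0$, $Y^{u,L}=X^{u,L}-X^{0,L}$ and $Y^u(z)=X^u(z)-X^0(z)$, where the superscript $0$ denotes the zero control. These processes are linear in $u$.

\begin{proposition}\label{prop:weak}
For all $L\ge M\ge1$ and $u\in\cA_M$,
\[
|\Lambda(Y^u-Y^{u,L})|\le\eta_{L,M}\|u\|,\qquad\text{where }\ \eta_{L,M}=e^{C\sqrt M}\kappa^M\Big(\frac CM\Big)^{(L-M)/\nu}.
\]
\end{proposition}

\begin{proof}
Let $|z|=R\ge2$ and $\mu_t=\E[Y^u_t(z)\bar X_t^\top]$. Then $|\Lambda(Y^u(z))|\le C\sup_t|\mu_t|$. All processes involved have moments of every order. It\^o's formula, \eqref{eq:closed} and \eqref{eq:zsde} therefore give $\mu_0=0$ and
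\[
\dot\mu_t=\Big(zb_2+\frac{z^2}2\sum_d(\sigma_2^d)^2\Big)\mu_t+\mu_tH(t)^\top+z\sum_d\sigma_2^d\mu_t\Sigma_d^\top+zb_1\E[(\delta_zu)_t\bar X_t^\top].
\]
The linear map acting on $\mu_t$ has norm at most $C_0R^\nu$, with $C_0>0$ depending only on the data. Choose
\[
R=\max\big\{2,\,(M/(4C_0))^{1/\nu}\big\},\qquad\text{so that}\qquad C_0R^\nu\le M/4+4C_0 .
\]
The components of $\bar X_s$ are $\Gamma$-regular. Gronwall's lemma and \eqref{eq:precise} yield
\[
|\mu_t|\le CR\,e^{C\sqrt M}\kappa^M(1+R)^M\|u\|\int_0^te^{C_0R^\nu(t-s)-M(1-s)/4}\dd s .
\]
The integral is at most $e^{4C_0}$. Moreover, $R\le CM$ and $(1+R)^M\le R^Me^{M/R}\le R^Me^{C\sqrt M}$. Hence
\[
|\Lambda(Y^u(z))|\le e^{C\sqrt M}\kappa^MR^M\|u\| .
\]
Apply \eqref{eq:cauchy} to $z\mapsto\Lambda(Y^u(z))$, and use $R^{-1}\le(4C_0/M)^{1/\nu}$.
\end{proof}

\subsection{Joint convergence of the truncated problem}

We can now state the main result.

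\begin{theorem}\label{thm:main}
Let $\kappa$ be given by \eqref{eq:kappa}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every problem of Section~3.1 and every $\rho\in(1,\rho_*)$, there is $C$ such that, for all $L\ge M\ge1$,
\begin{multline}\label{eq:main}
|V^{L,M}-V|+\big(J(u^{L,M})-V\big)+\|u^{L,M}-u^*\|^2\\
\le C\rho^{-2M}+e^{C\sqrt M}\kappa^{2M}\Big(\frac CM\Big)^{2(L-M)/\nu}.
\end{multline}
\end{enumerate}
Now take a sequence of pairs $(L,M)$ with $\min(L,M)\to\infty$, and put $\gamma_{L,M}=(L-M)\log M/M$.
\begin{enumerate}[label=\textup{(\roman*)},resume]
\item If $\liminf\gamma_{L,M}>\nu\log\kappa$, then the left side of \eqref{eq:main} is $O(e^{-cM})$ along the sequence, for some $c>0$. If $\gamma_{L,M}\to\infty$, then it is $O(\rho^{-2M})$ for every $\rho\in(1,\rho_*)$.
\item For each $D\ge1$ and $\nu\in\{1,2\}$ there is a problem with $N=K=1$ and linear terminal cost such that, along every sequence with $\limsup\gamma_{L,M}<\nu\log\kappa$,
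\[
V^{L,M}\to-\infty,\qquad J(u^{L,M})\to+\infty,\qquad\|u^{L,M}\|\to\infty .
\]
\end{enumerate}
\end{theorem}

For fixed $M>C$, the last term of \eqref{eq:main} vanishes as $L\to\infty$. Thus (i) also gives strong convergence and a rate in the iterated limit \eqref{eq:old}. By (ii), the choice $L=\lceil(1+\varepsilon)M\rceil$ already achieves this rate, for any $\varepsilon>0$.

The proof needs two more lemmas. The first approximates the optimal control.

\begin{lemma}\label{lem:approx}
Fix $\rho\in(1,\rho_*)$. For every $M\ge1$ there is $v_M\in\cA_M$ such that, for all $L\ge M$,
\[
\|v_M-u^*\|\le C\rho^{-M},\qquad\|X^{v_M}-X^{v_M,L}\|_*\le C\rho^{-2M}.
\]
\end{lemma}

\begin{proof}
Choose $\rho_1\in(\rho,\rho_*)$, and put $\vartheta=\log\rho/\log\rho_1$ and $m=\lfloor\vartheta M\rfloor$. By \eqref{eq:optchaos}, the kernels of $u^*$ of order $n$ are
\[
(\Theta\Psi)(t)\,\tilde\Sigma_{d_n}(s_n)\cdots\tilde\Sigma_{d_1}(s_1)\bar X_0 .
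\]
Apply \eqref{eq:cheb} on an ellipse slightly larger than $\mathcal E_{\rho_1}$. Each of the $n+1$ matrix factors then has a Chebyshev series with $\sum_k\rho_1^k|\hat f_k|\le C_1$ in operator norm. Multiply these series and retain the terms of total degree at most $m-n$; if $n>m$, retain none. The retained part is a polynomial of degree at most $m-n$ in the gaps. Since $|T_k|\le1$ on $[-1,1]$, the remainder is bounded by $|\bar X_0|C_1^{n+1}\rho_1^{n-m}$.

By Lemma~\ref{lem:chaos}, the retained kernels define $v_M\in\cA_m$. It\^o's isometry gives
\[
\|v_M-u^*\|^2\le|\bar X_0|^2\sum_{n\ge0}\frac{D^nC_1^{2n+2}\rho_1^{2(n-m)}}{(n+1)!}\le C\rho_1^{-2m}\le C\rho^{-2M}.
\]
The second claim follows from Lemma~\ref{lem:strong} with $\rho^2$ in place of $\rho$.
\end{proof}

The second lemma separates approximation from consistency, in the manner of Strang's first lemma for finite elements \cite{Ci}. Put
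\[
Q(Z)=\E\Big[\int_0^1Z_t^\top AZ_t\dd t+Z_1^\top EZ_1\Big]\ge0,\qquad\|u\|_B^2=\E\int_0^1u_t^\top Bu_t\dd t .
\]

\begin{lemma}\label{lem:identity}
For every $u\in\cA_M$,
\begin{equation}\label{eq:identity}
J^L(u)-V=Q(X^{u,L}-X^*)+\|u-u^*\|_B^2+2\Lambda(X^{u,L}-X^u).
\end{equation}
Moreover, $0\le J(u)-V\le C\|u-u^*\|^2$.
\end{lemma}

\begin{proof}
Put $\ell(u)=\E\int_0^1(Bu^*_t+\beta)^\top(u_t-u^*_t)\dd t$. Expanding the quadratic cost around $(X^*,u^*)$ gives
\[
J^L(u)-V=Q(X^{u,L}-X^*)+\|u-u^*\|_B^2+2\Lambda(X^{u,L}-X^*)+2\ell(u).
\]
The first-order condition for $u^*$ reads $\Lambda(X^u-X^*)+\ell(u)=0$, and \eqref{eq:identity} follows. In the same way, $J(u)-V=Q(X^u-X^*)+\|u-u^*\|_B^2$. Finally, $\|X^u-X^*\|_*\le C\|u-u^*\|$ by Gronwall's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\textup{(i)} and \textup{(ii)}]
Write $u=u^{L,M}$, $v=v_M$, $\varepsilon=\rho^{-M}$ and $\eta=\eta_{L,M}$. Lemmas~\ref{lem:approx} and~\ref{lem:identity} give
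\begin{equation}\label{eq:upper}
V^{L,M}-V\le J^L(v)-V\le C\varepsilon^2 .
\end{equation}
Next, we have
\[
X^{u,L}-X^u=(X^{v,L}-X^v)+(Y^{u-v,L}-Y^{u-v}).
\]
By Lemma~\ref{lem:approx} and Proposition~\ref{prop:weak},
\[
|\Lambda(X^{u,L}-X^u)|\le C\varepsilon^2+\eta\big(\|u-u^*\|+C\varepsilon\big).
\]
Insert this in \eqref{eq:identity} and drop the non-negative term $Q$. Since $B$ is uniformly positive definite, Young's inequality gives
\begin{equation}\label{eq:lower}
V^{L,M}-V\ge c\|u-u^*\|^2-C(\varepsilon^2+\eta^2).
\end{equation}
By \eqref{eq:upper} and \eqref{eq:lower}, both $|V^{L,M}-V|$ and $\|u-u^*\|^2$ are at most $C(\varepsilon^2+\eta^2)$. So is $J(u)-V$, by Lemma~\ref{lem:identity}. This proves (i).

The logarithm of the last term in \eqref{eq:main} equals
\[
2M\Big[\log\kappa-\frac{\gamma_{L,M}}\nu\Big(1-\frac{\log C}{\log M}\Big)\Big]+C\sqrt M ,
\]
which proves (ii).
\end{proof}

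\section{Explicit examples}\label{sec:examples}

In this section $N=K=1$. The first two examples show that the two exponential rates in \eqref{eq:main} cannot be improved, and the first also proves Theorem~\ref{thm:main}\,(iii). The third shows that small gaps can fail for purely quadratic costs too.

\subsection{Linear terminal cost: the threshold is sharp}

For any $D\ge1$, consider
\begin{equation}\label{eq:example}
\mathrm dX_t=(u_t-\tfrac12X_t)\dd t+\sigma X_t\circ\mathrm dW^1_t,\qquad X_0=0,\qquad J(u)=\|u\|^2-2\E X^u_1 .
\end{equation}
We take $\sigma=0$ for $\nu=1$ and $\sigma=\frac12$ for $\nu=2$. Here $u^*_t=e^{(1-t)(\sigma^2-1)/2}$ and $P=0$, so $\rho_*=\infty$. With the linear functional $\tau(u)=\E[X^u_1-X^{u,L}_1]$, we have
\begin{equation}\label{eq:excost}
J(u)-V=\|u-u^*\|^2,\qquad J^L(u)-V=\|u-u^*\|^2+2\tau(u).
\end{equation}
Let $\tau_{L,M}\in\cA_M$ be the Riesz representative of $\tau$ on $\cA_M$.

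\begin{proposition}\label{prop:lower}
For all large $M$ and all $L\ge M$,
\[
\|\tau_{L,M}\|\ge cL^{-4}\kappa^M(c/L)^{(L-M)/\nu}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a formula for $\tau$.} For $u\in\cA_M$ and $h\in[0,1]$, write
\[
\E[(\delta_zu)_s]=\sum_{m=0}^M\phi_m(s)z^m,\qquad e^{h(z+\sigma^2z^2)/2}=\sum_{k\ge0}a_k(h)z^k .
\]
The $a_k$ are non-negative. With $a_{-1}=0$, they satisfy $2(k+1)a_{k+1}=ha_k+2\sigma^2ha_{k-1}$. This implies $ha_{k-1}\le2ka_k$, and then $2(k+1)a_{k+1}\le(1+4\sigma^2k)a_k$. Hence $a_{k+1}\le a_k/2$, and
\[
\bar a_l:=\sum_{k\ge l}(-1)^{k-l}a_k\ge a_l/2 .
\]
By \eqref{eq:zsde},
\[
\E X^u_1(z)=z\int_0^1e^{(1-s)(-z+\sigma^2z^2)/2}\,\E[(\delta_zu)_s]\dd s .
\]
Summing the Taylor coefficients of order greater than $L$ gives
\begin{equation}\label{eq:tau}
\tau(u)=\sum_{m=0}^M(-1)^{L-m}\int_0^1\phi_m(s)\,\bar a_{L-m}(1-s)\dd s .
\end{equation}

\emph{Step 2: a test control.} Take $n=2p$, $i$ and $j$ from Lemma~\ref{lem:kappa}. Let $\pi$ be the pattern made of $p$ pairs, so that $q=p$. With $F_{ij}$ from \eqref{eq:basis}, define $u\in\cA_M$ by the kernels
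\[
f_\bd(x)=D^{-p/2}\sqrt{p!\,(p-1)!}\ F_{ij}(x_0+x_2+\dots+x_{2p},\ x_1+x_3+\dots+x_{2p-1}),\qquad\bd\sim\pi,
\]
all other kernels being zero. By \eqref{eq:polar}, $\|u\|=1$. Every other pattern of order $n$ has a singleton, so its contribution to \eqref{eq:dilation} is centred. Hence
\[
\E[(\delta_zu)_s]=\Xi\,(z-1)^p(zs)^{p+j}\prod_{k=1}^i(zs-t_k),\qquad\Xi=D^{p/2}2^{-p}\sqrt{\mathsf c_j}\,\lambda_{ij},
\]
where $t_k\in(0,1)$ are the zeros of $\jp_i^{0,n+2j}$.

For $q=p$, formula \eqref{eq:constants} reads $\mathsf c_j=\frac n{n+j}\binom{n+j}j\binom{2p}p$. Since $\binom{2p}p\ge4^p/(n+1)$, we obtain $\Xi^2\ge\Upsilon(n,i,j)/M$. In particular, $\Xi\ge cM^{-2}\kappa^M$.

\emph{Step 3: the terms have one sign.} For $s>0$, all zeros of $z\mapsto\E[(\delta_zu)_s]$ are real and non-negative. Thus $(-1)^{M-m}\phi_m\ge0$, and all terms in \eqref{eq:tau} have the same sign. We keep only the term $m=M$, for which $\phi_M(s)=\Xi s^{M-p}\ge\Xi s^M$. With $g=L-M$, this gives
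\[
|\tau(u)|\ge\frac\Xi2\int_0^1s^Ma_g(1-s)\dd s .
\]
Put $l=\lceil g/\nu\rceil$. The coefficient of $z^g$ in $((z+\sigma^2z^2)/2)^l$ is at least $8^{-l}$, for both values of $\sigma$. Hence $a_g(h)\ge(h/8)^l/l!$, and the last integral is at least
\[
8^{-l}\frac{M!}{(M+l+1)!}\ge8^{-l}(L+1)^{-l-1}.
\]
Since $l\le g/\nu+1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\textup{(iii)}]
Let $\Pi_M$ be the orthogonal projection onto $\cA_M$. By \eqref{eq:excost}, $u^{L,M}=\Pi_Mu^*-\tau_{L,M}$. Since $J^L(u)$ is $\|u\|^2$ plus a linear term, we obtain
\begin{equation}\label{eq:exact}
V^{L,M}=-\|u^{L,M}\|^2,\qquad J(u^{L,M})-V=\|u^{L,M}-u^*\|^2\ge\|\tau_{L,M}\|^2 .
\end{equation}
It is therefore enough to show that $\|\tau_{L,M}\|\to\infty$. For the pairs with $L\ge M$, we have $L-M=O(M/\log M)$. Proposition~\ref{prop:lower} then gives
\[
\|\tau_{L,M}\|\ge\exp\big(M[\log\kappa-\gamma_{L,M}/\nu-o(1)]\big)\to\infty .
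\]
For the pairs with $L<M$, the inclusion $\cA_L\subset\cA_M$ gives $\|\tau_{L,M}\|\ge\|\tau_{L,L}\|\ge cL^{-4}\kappa^L\to\infty$.
\end{proof}

The same example determines the rate above the threshold. Let $L\ge M$, fix any $\rho>1$, and evaluate \eqref{eq:excost} at $v_M-\tau_{L,M}$, with $v_M$ from Lemma~\ref{lem:approx}. This gives
\[
V^{L,M}-V\le-\tfrac12\|\tau_{L,M}\|^2+3\|v_M-u^*\|^2+2\tau(v_M)\le-\tfrac12\|\tau_{L,M}\|^2+C\rho^{-2M}.
\]
Combine this with \eqref{eq:exact}, Proposition~\ref{prop:lower} and \eqref{eq:main}. If $\gamma_{L,M}\to\gamma\in[0,\infty)$, then each of the three errors in \eqref{eq:main} equals
\[
\exp\big(2M(\log\kappa-\gamma/\nu)+o(M)\big).
\]

\subsection{Additive noise: the geometric rate is sharp}

Let $E>0$, and consider
\[
\mathrm dX_t=u_t\dd t+\mathrm dW^1_t,\qquad X_0=0,\qquad J(u)=\|u\|^2+E\,\E[(X^u_1)^2].
\]
With $t_*=1+1/E$, we have $P(t)=1/(t_*-t)$ and $u^*_t=-\int_0^tP(s)\dd W^1_s$. Thus $\rho_*+\rho_*^{-1}=4t_*-2$, and every value $\rho_*\in(1,\infty)$ occurs.

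\begin{proposition}
For this problem, $\|u-u^*\|\ge cM^{-1}\rho_*^{-M}$ for all $M\ge1$ and all $u\in\cA_M$.
\end{proposition}

\begin{proof}
Let $f_1$ be the first-order kernel of $u$ with respect to $W^1$. Its average
\[
\bar f(s)=\frac1{1-s}\int_s^1f_1(s,t-s)\dd t
\]
is a polynomial of degree at most $M-1$. It\^o's isometry and Jensen's inequality give
\[
\|u-u^*\|^2\ge\int_0^1(1-s)\big(\bar f(s)+P(s)\big)^2\dd s .
\]
The polynomial $h(s)=(1-s)\big((t_*-s)\bar f(s)+1\big)$ has degree at most $M+1$. It satisfies $h(t_*)=-1/E$ and $\int_0^1h^2\le t_*^2\|u-u^*\|^2$. Laplace's integral for the Legendre polynomials \cite[Chapter IV]{Sz} gives $|\jp_k^{0,0}(t_*)|\le\sqrt{2k+1}\,\rho_*^k$. Expanding $h$ in this basis, we conclude that
\[
E^{-2}\le(M+2)^2\rho_*^{2M+2}\,t_*^2\,\|u-u^*\|^2 .\qedhere
\]
\end{proof}

\subsection{Quadratic costs: small gaps give a wrong value}

For purely quadratic costs we have $V^{L,M}\ge0$, so the values cannot tend to $-\infty$. They can still stay strictly below $V$. The proof uses the fact, studied by Newman and Rivlin \cite{NR}, that a high power is very close to a polynomial of much lower degree.

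\begin{proposition}\label{prop:wrong}
Consider a problem with $N=K=1$, $b_1\ne0$ and $\lambda:=\E[EX^*_1+G]\ne0$. Let $L=L(M)\ge M$, and assume one of the following:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\nu=2$ and $L-M$ is bounded;
\item $\nu=1$, $b_2\ne0$ and $L-M=o(M/\log M)$.
\end{enumerate}
Then $\limsup_{M\to\infty}V^{L,M}<V$.
\end{proposition}

\begin{proof}
In this proof, constants may depend on the sequence $L(M)$. Choose $m\in\{M-2,M-1\}$ such that $g=L-m$ is even. Put
\[
\Delta_{s,t}=b_2(t-s)+\sum_d\sigma_2^d(W^d_t-W^d_s),\qquad e_g(x)=\sum_{k\ge g}\frac{x^k}{k!},\qquad Z_t=\int_0^ts^me_g(\Delta_{s,t})\dd s .
\]
For the control $u_s=s^m$, equation \eqref{eq:zsde} gives $Y^u_t(z)=b_1z^{m+1}\int_0^ts^me^{z\Delta_{s,t}}\dd s$. Hence $Y^u-Y^{u,L}=b_1Z$ for this control.

Let $h_m$ be $s^m$ minus its Chebyshev partial sum of degree $\lfloor m/2\rfloor$. Since $|\zeta|\le4/3$ on $\mathcal E_3$, estimate \eqref{eq:cheb} gives
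\[
\|h_m\|\le3(4/3)^m3^{-m/2}\le3(4/5)^m .
\]
The same bound, up to a constant, holds for $\|Y^{h_m}\|_*$. Lemma~\ref{lem:strong} applies to the partial sum and to the zero control. Therefore
\begin{equation}\label{eq:spurious}
\|Y^{h_m,L}+b_1Z\|_*\le C(4/5)^m .
\end{equation}

Since $g$ is even, Taylor's theorem gives $e^{-|x|}x^g/g!\le e_g(x)\le e^{|x|}x^g/g!$. Put $l=g/\nu$. Let $k_g=1$ in case (a) and $k_g=|b_2|^g/g!$ in case (b). Then
\[
c\,k_g(t-s)^l\le\E\,e_g(\Delta_{s,t})\le\|e_g(\Delta_{s,t})\|_2\le C\,k_g(t-s)^l .
\]
In case (b) this is immediate. In case (a) it holds because $g$ takes finitely many values and $\Delta_{s,t}/\sqrt{t-s}$ is Gaussian, with bounded mean and fixed positive variance. It follows that
\[
\E Z_1\ge c\,k_g\,l!\,(L+1)^{-l-1}\ge e^{-o(M)},
\]
and that $\hat Z=Z/\E Z_1$ satisfies $\|\hat Z_t\|_2\le Ct^m$. In particular $Q(\hat Z)\le C_1$ for some $C_1>0$, and the time integral in $\Lambda(\hat Z)$ tends to zero.

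Fix $t_0<1$. The part of $\hat Z_1$ that comes from $s\le t_0$ has norm at most $t_0^me^{o(M)}$, which tends to zero. The remaining part is independent of $\mathcal F_{t_0}$. Thus $\E[(EX^*_{t_0}+G)\hat Z_1]\to\E[EX^*_{t_0}+G]$. Since $\|\hat Z_1\|_2$ is bounded, letting $t_0\to1$ gives $\Lambda(\hat Z)\to\lambda$.

Now fix $\theta\in\R$, and take $u=v_M-\theta h_m/(b_1\E Z_1)\in\cA_M$. Then $\|u-u^*\|\to0$. By Lemma~\ref{lem:approx} and \eqref{eq:spurious}, we have $X^{u,L}=X^*+\theta\hat Z+o(1)$ in $\|\cdot\|_*$. Identity \eqref{eq:identity} gives
\[
\limsup_{M\to\infty}V^{L,M}-V\le C_1\theta^2+2\theta\lambda ,
\]
which is negative for $\theta=-\lambda/C_1$.
\end{proof}

Finally, we apply this to the Brownian benchmark of \cite{ABS} with unit horizon. There $D=1$, $X_0=10$, $A=\alpha=\beta=G=0$, and all other coefficients equal one. The equations of Section~3.1 give
\[
P(t)=\frac4{1+3e^{-4(1-t)}},\qquad\varphi=P-\chi,\qquad\chi(t)=P(t)e^{-5(1-t)/2}.
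\]
The function $y(t)=\E X^*_t+1$ solves $\dot y=(\frac32-P)y+\chi$, while $\dot\chi=(P-\frac32)\chi$. Hence $\frac{\mathrm d}{\mathrm dt}(\chi y)=\chi^2\ge0$. Since $\chi(1)=1$, we obtain
\[
y(1)\ge11\chi(0)>33e^{-5/2}>2 .
\]
Thus $\lambda=\E X^*_1>1$, and Proposition~\ref{prop:wrong} applies. For this benchmark, $\limsup_{M\to\infty}V^{M+k,M}<V$ for every fixed $k\ge0$. In contrast, Theorem~\ref{thm:main} gives geometric convergence for $L=M+\lceil3M/\log M\rceil$.

\end{document}
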